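# Causal Bandits with General Causal Models: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Yan et al. (2024) on causal bandits with Lipschitz structural causal models (SCMs) and soft interventions. That theorem bounds the regret of their algorithm GCB-UCB by $\mathcal O\big(Kd^{L-1}\sqrt{T\dim(\mathcal F)\log(NT\,\mathrm{cn}(\mathcal F))}\big)$. Its published proof imports two propositions of Russo and Van Roy and adds several pages of analysis. The proof given here starts from the definitions, takes about a page, and keeps the algorithm, the confidence radius, and the leading constant. Its tools are Markov's inequality, averaging, and the triangle inequality. A change of norm in the same argument improves $d^{L-1}$ to $d^{(L-1)/2}\sqrt{1+(L-1)\log d}$. Three details of the published explicit inequality are corrected, with examples showing that each correction is needed.

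## 1 INTRODUCTION

In a *causal bandit* (Lattimore et al., 2016), a learner repeatedly intervenes on a network of random variables, observes all of them, and collects one as its reward. Yan et al. (2024) treat a known graph whose mechanisms are unknown members of arbitrary bounded Lipschitz classes. Their main result, Theorem 5.3, controls the regret by three quantities: the covering number of the classes, their eluder dimension, and a factor that measures how the graph amplifies errors.

| Step | Yan et al. (2024) and the results they cite | This paper |
|---|---|---|
| Confidence sets | Valid at all times, by a martingale maximal inequality | Valid at one fixed time, by Markov's inequality |
| Counting large errors | Two opposing bounds on a number of disjoint dependent subsequences | One greedy assignment |
| Summing errors | A case split, inversion of the count at a data-dependent scale, and a limit | Addition in blocks |
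| Compounding | Induction on depth, in expectation | One inequality along one path, for every sample |

*Table 1: Comparison of the two proofs.*

**Contributions.** We prove the theorem through three lemmas, one for each quantity. The complete proof is Appendices A.1–A.4, and it invokes no result from the bandit literature. We then deduce the Bayesian bound and a sharper dependence on the graph.

**Key observations.** The savings in Table 1 have three sources.

- **Invalid rounds can be deleted.** The hypothesis of the error count passes to subsequences. We apply it only to the rounds whose confidence sets contain the truth, so no event has to hold at all times.
- **The count can be fixed before the threshold.** Dealing the rounds into $m$ piles shows that at most $m\dim(\mathcal F)$ errors exceed a level of order $m^{-1/2}$. This statement can be summed without inversion.
- **One path suffices.** If the optimistic model is run on the realized noise, compounding is deterministic. It is then enough to follow the worst parent from the reward node to a root.

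**Relevant literature.** Soft interventions were studied for linear models by Varici et al. (2023) and for kernel models by Sussex et al. (2023). The overall plan used here, which is optimism followed by node-wise error bounds and their propagation, is that of Yan et al. (2024). Running two models on common noise occurs in their proof and in Sussex et al. (2023, Lemma 3). Yan and Tajer (2024) obtained nearly matching upper and lower bounds for linear models with a different algorithm.

The eluder dimension, the confidence sets, and the idea of splitting a history into independent subsequences are due to Russo and Van Roy (2013, 2014). Our Lemma 5.1 condenses their least-squares calculation to a fixed time, and Lemma 5.2 recasts their count and sum of widths. Their two-sided counting argument is also the one used by Foster and Rakhlin (2023) and Ben Yahmed et al. (2026). Dann et al. (2021) assign rounds directly to buckets, using a threshold that varies with the round.

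The closest precedent for our counting step is Pedramfar and Ravanbakhsh (2026, Appendix J). They assign points greedily to a fixed number of blocks within a dyadic decomposition. We need no such decomposition, but we do not claim the greedy device as new. Charging confidence failures round by round is also classical (Auer et al., 2002). Our contribution is the arrangement that removes the remaining machinery, together with Theorem 5.6. We know of no other proof of the theorem of Yan et al. for general classes.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The set $\mathcal F_i-\mathcal F_i$ consists of the differences of two members of $\mathcal F_i$. Logarithms are natural, and empty products equal $1$.

## 2 MODEL AND OBJECTIVE

### 2.1 Causal Graph and Interventions

Fix a known directed acyclic graph on $[N]$ with parent sets $\mathrm{Pa}(i)$ and maximum in-degree $d$. The depth $L_i$ is the length of a longest directed path ending at $i$, and $L=\max_iL_i\ge1$. In round $t$ the learner chooses $\mathbf a(t)\in\prod_i\mathcal A_i$ and observes

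$$X_i(t)=f_i(Z_i(t))+\epsilon_i(t),\qquad Z_i(t)=\big(X_{\mathrm{Pa}(i)}(t);a_i(t)\big),\qquad i\in[N].\tag{1}$$

The model $\mathbf f=(f_i)$ is an unknown member of $\mathcal F=\prod_i\mathcal F_i$. As in the proof of Yan et al., roots carry only noise, so $\mathcal F_i=\{0\}$ at a root. An unknown root mechanism can be included by giving that node a dummy parent.

Let $\mathcal H_{t-1}$ be the history before the noise of round $t$, including $\mathbf a(t)$. Given $\mathcal H_{t-1}$, the noises $\epsilon_i(t)$ are independent across nodes, and their law depends only on $\mathbf a(t)$. The learner knows this law, as the algorithms of Yan et al. require.

### 2.2 Problem Statement

For $\mathbf h\in\mathcal F$, let $\mu_{\mathbf a}(\mathbf h)$ be the mean of $X_N$ under intervention $\mathbf a$ when $\mathbf h$ replaces $\mathbf f$ in (1). Put $\mu_{\mathbf a}=\mu_{\mathbf a}(\mathbf f)$, and let $\mathbf a^*$ maximize it. The regret is

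$$R(T)=\sum_{t=1}^T\big(\mu_{\mathbf a^*}-\mu_{\mathbf a(t)}\big).$$

The Bayesian regret $\mathrm{BR}(T)$ is its expectation when $\mathbf f$ is drawn from a known prior. The assumptions are those of Yan et al.

**Assumption 2.1** (Sub-Gaussian noise). Under every intervention, $\mathbb E[e^{\lambda\epsilon_i(t)}\mid\mathcal H_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 2.2** (Lipschitz continuity). Every $h\in\mathcal F_i$ satisfies $|h(x;a)-h(y;a)|\le K_i\|x-y\|$.

**Assumption 2.3** (Boundedness). Every $h\in\mathcal F_i$ satisfies $|h|\le C_i$.

The domain of $\mathcal F_i$ may be any set containing all inputs that models in $\mathcal F$ can generate. The noise is centered by Assumption 2.1, so $|\mu_{\mathbf a}(\mathbf h)|\le C_N$.

## 3 PRELIMINARIES

**Definition 3.1** (Eluder dimension). The number $\dim(\mathcal F_i,\alpha)$ is the largest $n$ for which there are $\eta\ge\alpha$, inputs $z_1,\dots,z_n$, and functions $g_1,\dots,g_n\in\mathcal F_i-\mathcal F_i$ with

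$$\sum_{s<t}g_t(z_s)^2\le\eta^2<g_t(z_t)^2\qquad\text{for all }t\in[n].\tag{2}$$

**Definition 3.2** (Covering number). The number $\mathrm{cn}_\alpha(\mathcal F_i)$ is the least size of a subset of $\mathcal F_i$ that approximates every member of $\mathcal F_i$ within $\alpha$ in the supremum norm.

Both are assumed finite. We abbreviate $\dim(\mathcal F)=\max_i\dim(\mathcal F_i,1/T)$ and $\mathrm{cn}(\mathcal F)=\max_i\mathrm{cn}_{1/T}(\mathcal F_i)$.

## 4 GCB ALGORITHMS

We recall the two algorithms of Yan et al. Extrema are assumed to be attained and are selected measurably. Fix scales $\alpha_i>0$ and $\delta=1/(NT)$. Let $\tilde f_{i,t}$ minimize $\sum_{s<t}(h(Z_i(s))-X_i(s))^2$ over $h\in\mathcal F_i$, and set

$$\mathcal C_{i,t}=\Big\{h\in\mathcal F_i:\sum_{s<t}\big(h(Z_i(s))-\tilde f_{i,t}(Z_i(s))\big)^2\le\beta_{i,t}\Big\},$$

$$\beta_{i,t}=8\log\frac{\mathrm{cn}_{\alpha_i}(\mathcal F_i)}{\delta}+2\alpha_it\Big(8C_i+\sqrt{8\log(4t^2/\delta)}\Big).\tag{3}$$

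Put $\mathcal C_t=\prod_i\mathcal C_{i,t}$ and $\mathrm{UCB}_{\mathbf a}(t)=\max_{\mathbf h\in\mathcal C_t}\mu_{\mathbf a}(\mathbf h)$.

- **GCB-UCB** plays a maximizer of $\mathrm{UCB}_{\mathbf a}(t)$.
- **GCB-TS** draws a model from the posterior and plays its optimal intervention, breaking ties as for $\mathbf a^*$.

Under any policy, let $\bar{\mathbf f}_t=(\bar f_{i,t})\in\mathcal C_t$ attain $\mathrm{UCB}_{\mathbf a(t)}(t)$. Call round $t$ *valid* if $\mathbf f\in\mathcal C_t$, and let $S\subseteq[T]$ be the set of valid rounds.

## 5 REGRET GUARANTEE

### 5.1 Regret Upper Bounds

The covering number enters through a statement about a single round.

**Lemma 5.1** (Concentration). *Under any policy, $\mathbb P(f_i\notin\mathcal C_{i,t})\le2\delta$ for each $i$ and $t$.*

The eluder dimension enters through a deterministic statement about a single node.

**Lemma 5.2** (Local Error). *Let $D=\dim(\mathcal F_i,\alpha)$ and $n\le T$. Suppose that inputs $z_1,\dots,z_n$ and functions $g_1,\dots,g_n\in\mathcal F_i-\mathcal F_i$ satisfy $\sum_{s<t}g_t(z_s)^2\le4\beta$ for every $t$. Then, for each integer $m\ge1$, at most $mD$ of the errors $|g_t(z_t)|$ exceed $\eta_m=\alpha+2\sqrt{\beta/m}$. Consequently,*

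$$\sum_{t=1}^n|g_t(z_t)|\le\alpha T+2C_i\min\{D,T\}+4\sqrt{D\beta T}.$$

With $D_i=\dim(\mathcal F_i,\alpha_i)$, define

$$\mathcal B=\max_{i:\,L_i\ge1}\Big(\alpha_iT+2C_i\min\{D_i,T\}+4\sqrt{D_i\beta_{i,T}T}\Big).$$

To describe the graph's effect, let $K^{(\ell)}=\max\{K_i:L_i=\ell\}$ and $K=\prod_{\ell=2}^LK^{(\ell)}$. List $K^{(2)},\dots,K^{(L)}$ in nonincreasing order as $\kappa_2\ge\dots\ge\kappa_L$, and put

$$\Lambda(x)=\sum_{\ell=1}^Lx^{\ell-1}\prod_{k=2}^{\ell}\kappa_k.$$

**Lemma 5.3** (Compounding Error). *Under any policy,*

$$\mathbb E\sum_{t\in S}\big(\mathrm{UCB}_{\mathbf a(t)}(t)-\mu_{\mathbf a(t)}\big)\le\Lambda(d)\,\mathcal B.$$

Bounds in order notation treat $C=\max_iC_i$ as a constant, as Yan et al. do, and use the normalization

$$\alpha_i=1/T,\qquad d\ge2,\qquad K^{(\ell)}\ge1\ \ (2\le\ell\le L),\qquad\dim(\mathcal F)\ge1.\tag{4}$$

Their passage to order notation uses the first two conditions explicitly. It uses the other two implicitly, to bound partial products by $K$ and to absorb additive constants.

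**Theorem 5.4** (Regret Upper Bound). *Under Assumptions 2.1–2.3, for all scales $\alpha_i>0$, GCB-UCB satisfies*

$$\mathbb E[R(T)]\le4C_N+\Lambda(d)\,\mathcal B.\tag{5}$$

*In particular, under (4),*

$$\mathbb E[R(T)]=\mathcal O\Big(Kd^{L-1}\sqrt{T\dim(\mathcal F)\log\big(NT\,\mathrm{cn}(\mathcal F)\big)}\Big).\tag{6}$$

**Corollary 5.5** (Bayesian Regret Upper Bound). *Under the same assumptions, GCB-TS satisfies $\mathrm{BR}(T)\le8C_N+\Lambda(d)\mathcal B$. Under (4), this has the order in (6).*

The bound (6) is the one stated by Yan et al. We compare (5) with the explicit inequality at the end of their Appendix A, since their main-text version has a shifted index. There are three differences, and Appendix B shows that the published inequality can fail on each count.

- **Scale.** They write $1$ in place of $\alpha_iT$. The two agree at $\alpha_i=1/T$. Their rule selects a larger scale only for classes whose members are separated by more than $1/T$, and the regret can then be linear.
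- **Range.** They write $C_i\min\{D_i,T\}$ in the lower-order term, but two functions bounded by $C_i$ can differ by $2C_i$. For classes with values in $[0,C_i]$, our proof gives their constant.
- **Order of the Lipschitz constants.** They write $K^{(k)}$ in place of $\kappa_k$. Their induction step is valid when $K^{(2)}\ge\dots\ge K^{(L)}$, and then the two sums coincide. Under (4), both sums lie between $Kd^{L-1}$ and $2Kd^{L-1}$ in any order.

### 5.2 Refined Regret Bound

The proof of Lemma 5.3 bounds a Euclidean norm by a sum. Using an intermediate norm gives more.

**Theorem 5.6** (Refined Upper Bound). *Assume Assumptions 2.1–2.3 and (4). Let $q=1+(L-1)\log d$ and $\beta=\max_i\beta_{i,T}$. Then GCB-UCB satisfies*

$$\begin{aligned}\mathbb E[R(T)]&\le4C_N+6Kd^{(L-1)/2}\Big(1+4\sqrt{qT\dim(\mathcal F)(C^2+2\beta)}\Big)\\&=\mathcal O\Big(Kd^{(L-1)/2}\sqrt{qT\dim(\mathcal F)\log\big(NT\,\mathrm{cn}(\mathcal F)\big)}\Big).\end{aligned}$$

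*The same holds for the Bayesian regret of GCB-TS, with $8C_N$ in place of $4C_N$.*

Since $q\le d^{L-1}$, this order is never worse than (6). The exponent of $d$ now has the same leading term $L/2$ as in the lower bound $\Omega(Kd^{L/2-1}\sqrt T)$ that Yan et al. state for linear SCMs. We do not claim minimax optimality, because $C$ grows with $d$ and $L$ in their hard instances.

## 6 CONCLUSION

The regret bound for general causal bandits follows from a fixed-time tail estimate, a greedy assignment, and a walk along one causal path. The same argument shows that half of the published exponent of $d$ came from the choice of norm in the analysis. It can be removed, up to a factor $\sqrt{1+(L-1)\log d}$, without changing the algorithm.

---

## A Regret Upper Bounds

### A.1 Proof of Lemma 5.1

Identify each function with its vector of values at $Z_i(1),\dots,Z_i(t-1)$. Put $\epsilon=(\epsilon_i(s))_{s<t}$ and $Q(v)=4\langle\epsilon,v\rangle-\|v\|^2$.

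Fix $h\in\mathcal F_i$ and let $v=h-f_i$. Given $\mathcal H_{s-1}$ and the other nodes' noises in round $s$, the coordinate $v_s$ is determined and $\epsilon_s$ is still sub-Gaussian. Applying Assumption 2.1 with $\lambda=v_s/2$ for $s=t-1,\dots,1$ gives $\mathbb E\,e^{Q(v)/8}\le1$. The same assumption gives $\mathbb P(|\epsilon_s|>\tau)\le2e^{-\tau^2/2}$.

Take $\tau=\sqrt{2\log(4t^2/\delta)}$ and a smallest $\alpha_i$-cover. By Markov's inequality and a union bound, with probability at least $1-2\delta$,

$$Q(h-f_i)\le8\log\frac{\mathrm{cn}_{\alpha_i}(\mathcal F_i)}\delta\ \text{ for every }h\text{ in the cover},\qquad|\epsilon_s|\le\tau\ \text{ for every }s<t.$$

Let $u=\tilde f_{i,t}-f_i$. Least squares gives $\|u-\epsilon\|^2\le\|\epsilon\|^2$, which is equivalent to $\|u\|^2\le Q(u)$. Choose $h$ in the cover within $\alpha_i$ of $\tilde f_{i,t}$, and let $v=h-f_i$. On the event above,

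$$\|u\|^2\le Q(u)=Q(v)+\langle4\epsilon-u-v,\,u-v\rangle\le8\log\frac{\mathrm{cn}_{\alpha_i}(\mathcal F_i)}\delta+4\alpha_it(\tau+C_i)\le\beta_{i,t}.\qquad\blacksquare$$

### A.2 Proof of Lemma 5.2

Start with $m$ empty piles. For $t=1,\dots,n$, put $t$ on a pile $P$ that minimizes $\sum_{s\in P}g_t(z_s)^2$. These $m$ sums total at most $4\beta$, so the least is at most $4\beta/m\le\eta_m^2$. Within any one pile, the indices with $|g_t(z_t)|>\eta_m$ therefore satisfy (2) with $\eta=\eta_m$. Each pile has at most $D$ such indices, which proves the count.

If $D=0$, the count holds for every $m$ only if all errors are at most $\alpha$. Otherwise, the $D$ largest errors are at most $2C_i$, the next $D$ are at most $\eta_1$, the next $D$ are at most $\eta_2$, and so on. Hence

$$\sum_{t=1}^n|g_t(z_t)|\le2C_i\min\{D,T\}+\alpha T+2D\sqrt\beta\sum_{1\le m\le T/D}m^{-1/2},$$

and the last sum is at most $2\sqrt{T/D}$. $\blacksquare$

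### A.3 Proof of Lemma 5.3

Let $\bar X(t)$ solve (1) with $\bar{\mathbf f}_t$ in place of $\mathbf f$, using the actual intervention and noise of round $t$. Put

$$e_i(t)=|\bar X_i(t)-X_i(t)|,\qquad w_i(t)=|(\bar f_{i,t}-f_i)(Z_i(t))|,\qquad V_i=\sum_{t\in S}e_i(t).$$

Both $\bar{\mathbf f}_t$ and the event $\{t\in S\}$ are determined by $\mathcal H_{t-1}$. The left side of the lemma thus equals $\mathbb E\sum_{t\in S}(\bar X_N(t)-X_N(t))$, which is at most $\mathbb EV_N$. We bound $V_N$ for every sample.

Adding and subtracting $\bar f_{i,t}(Z_i(t))$ gives

$$e_i(t)\le w_i(t)+K_i\|e_{\mathrm{Pa}(i)}(t)\|.\tag{7}$$

For $t\in S$, both $\bar f_{i,t}$ and $f_i$ lie in $\mathcal C_{i,t}$, a ball of radius at most $\sqrt{\beta_{i,T}}$. Lemma 5.2 therefore applies to the rounds in $S$, with $g_t=\bar f_{i,t}-f_i$ and $\beta=\beta_{i,T}$. At each non-root node it gives $\sum_{t\in S}w_i(t)\le\mathcal B$. Bounding the norm in (7) by the sum of its coordinates, we obtain

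$$V_i\le\mathcal B+dK_i\max_{j\in\mathrm{Pa}(i)}V_j.\tag{8}$$

Start at $N$ and move to a maximizing parent until a root is reached, where $V_j=0$. If $i_1,\dots,i_r$ are the non-root nodes visited, then

$$V_N\le\mathcal B\sum_{\ell=1}^rd^{\ell-1}K_{i_1}\cdots K_{i_{\ell-1}}\le\Lambda(d)\,\mathcal B.$$

The last inequality holds because $r\le L$ and $i_1,\dots,i_{r-1}$ have distinct depths in $\{2,\dots,L\}$. $\blacksquare$

### A.4 Proof of Theorem 5.4

By Lemma 5.1, the expected number of invalid rounds is at most $2\delta NT=2$. Each costs at most $2C_N$. In a valid round, $\mu_{\mathbf a^*}\le\mathrm{UCB}_{\mathbf a^*}(t)\le\mathrm{UCB}_{\mathbf a(t)}(t)$, so Lemma 5.3 gives (5).

Under (4), we have $\Lambda(d)\le2Kd^{L-1}$, and (3) gives $\beta_{i,T}=\mathcal O(\log(NT\,\mathrm{cn}(\mathcal F)))$. Together with $\min\{D_i,T\}\le\sqrt{D_iT}$, this gives (6). $\blacksquare$

### A.5 Proof of Corollary 5.5

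We use the decomposition of Russo and Van Roy (2014). Given the first $t-1$ rounds, $\mathbf a^*$ and $\mathbf a(t)$ have the same law, and the map $\mathbf a\mapsto\mathrm{UCB}_{\mathbf a}(t)$ is fixed. Hence

$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Big[\big(\mu_{\mathbf a^*}-\mathrm{UCB}_{\mathbf a^*}(t)\big)+\big(\mathrm{UCB}_{\mathbf a(t)}(t)-\mu_{\mathbf a(t)}\big)\Big].$$

An invalid round contributes at most $4C_N$. In a valid round, the first difference is nonpositive. Lemmas 5.1 and 5.3, applied conditionally on $\mathbf f$, complete the proof. $\blacksquare$

### A.6 Proof of Theorem 5.6

We improve the bound on $V_N$ in A.3. Let $p=2q/(q+1)\in[1,2)$, so that $1/p=1/2+1/(2q)$. Write

$$|u|_p=\Big(\frac1T\sum_{t\in S}|u(t)|^p\Big)^{1/p}.$$

The Euclidean norm is at most the $\ell_p$ norm. Thus (7) and Minkowski's inequality give

$$|e_i|_p\le|w_i|_p+K_i\Big(\sum_{j\in\mathrm{Pa}(i)}|e_j|_p^p\Big)^{1/p}\le|w_i|_p+d^{1/p}K_i\max_{j\in\mathrm{Pa}(i)}|e_j|_p.$$

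This has the form (8) with $d^{1/p}$ in place of $d$. Hölder's inequality and the same walk give

$$V_N\le T|e_N|_p\le\Lambda(d^{1/p})\,T\max_i|w_i|_p.\tag{9}$$

Let $D=\dim(\mathcal F)$ and $A=2\sqrt{D(C^2+2\beta)}$. The $n$-th largest of the errors $(w_i(t))_{t\in S}$ is at most $1/T+A/\sqrt n$. For $n\le D$, this follows from $w_i(t)\le2C$. For $mD<n\le(m+1)D$ with $m\ge1$, it follows from Lemma 5.2 and $m\ge n/(2D)$.

Since $1-p/2=1/(q+1)$, we have $\sum_{n\le T}n^{-p/2}\le(q+1)T^{1-p/2}$. Therefore

$$T|w_i|_p\le1+A\sqrt T\,(q+1)^{1/2+1/(2q)}\le1+2A\sqrt{qT},$$

where the last step uses $q+1\le2q$ and $q+1\le2^q$ for $q\ge1$. Finally, $d^{1/p}\ge\sqrt2$ and $d^{(L-1)/(2q)}\le\sqrt e$, so

$$\Lambda(d^{1/p})\le\frac{Kd^{(L-1)/p}}{1-2^{-1/2}}\le6Kd^{(L-1)/2}.$$

Substitute these two bounds in (9) and conclude as in A.4 and A.5. $\blacksquare$

## B Examples for the Three Corrections

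These examples are not used in the proofs. The noise is zero in all of them.

**Scale.** Take the graph $1\to2$. Node 2 has two actions and two candidate functions that ignore the parent: the true $f=(0,\tfrac12)$ and $h=(1,\tfrac12)$. Let $C_2=1$. The rule of Yan et al. sets $\alpha_2=\max\{1/T,\|f-h\|_\infty\}=1$, so $\beta_{2,t}\ge16t$ and neither function is ever excluded. GCB-UCB always plays the first action and has regret $T/2$. Here $\dim(\mathcal F_2,1)=0$, so the published explicit bound is a constant.

**Range.** On the same graph, take actions $0,\dots,5$, horizon $T=5$, and $\alpha_2=1/5$. Let $h_j$ equal $C$ at action $j$ and $-C$ elsewhere. The class is $\{h_0,\dots,h_5\}$, the truth is $h_5$, and ties go to the smallest action.

In each round some action $j\le4$ is unplayed. As long as action 5 is also unplayed, $h_j$ fits the data exactly, so action $j$ has the maximal upper confidence bound $C$. Thus action 5 is never played, and the regret is $10C$.

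A nonzero difference of two candidates has magnitude $2C$ at two actions and vanishes elsewhere. In (2), both actions must be absent from the earlier inputs, so the eluder dimension is at most $5$. The published bound is therefore at most $9C+\mathcal O(\sqrt C)$, which fails for large $C$.

**Order of the Lipschitz constants.** Take the chain $1\to2\to3\to4$ with $\alpha_i=1/T$ and $C_i=1$. Let $\mathcal F_2=\{0\}$, and let $\mathcal F_3$ be the class of the first example multiplied by $T^{-1/2}$. Let $\mathcal F_4$ contain only $x\mapsto\min\{1,\sqrt T|x|\}$. We may take $K^{(2)}=T^{-1/2}$ and $K^{(3)}=\sqrt T$, so $K=1$.

The two members of $\mathcal F_3$ have squared empirical distance at most $1$, so neither is ever excluded. The regret is again $T/2$. However, $\mathcal B=\mathcal O(\sqrt{T\log T})$, and the sum without reordering is at most $3$. Adding an ignored root to make $d=2$ changes only constants, so (6) also needs a lower bound on the $K^{(\ell)}$, such as the one in (4).
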